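# PER-VISIT DISCOUNTING CAN KEEP OUTCOME-SAMPLING CFR FROM CONVERGING, EVEN IN KUHN POKER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear and discounted counterfactual regret minimization (CFR) scale their tables at every iteration. An outcome-sampling solver can replay the factors that an information set missed, or apply only the current factor at each visit. Recent work shows that the per-visit shortcut can distort coefficients without bound, but leaves open whether the solver still converges. We show that it need not. Suppose linear CFR discounts its regrets per visit and keeps the exact average. Over games with utility range $\Delta$, the supremum of the almost-sure limit superior of its exploitability is then exactly $\Delta/4$. Skipping half of the factors already destroys convergence in a game with three information sets. Discounting the strategy sum per visit fails in Kuhn poker, even with the unbiased increments of the opponent's playthrough. This holds for every positive averaging exponent and every positive-regret exponent of at least one, which includes linear CFR and the recommended discounted CFR. Each failure occurs in a fixed game from zero initialization, infinitely often with probability one, and with probability bounded below at every large horizon. With replay and the exact average, both algorithms converge in every finite two-player zero-sum game with perfect recall.

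## 1 INTRODUCTION

An equilibrium solver is trusted because running it longer eventually makes its answer as good as required. CFR has this property in two-player zero-sum games (Zinkevich et al., 2007), and outcome sampling preserves it while touching one path of the tree per update (Lanctot et al., 2009). Discounted CFR (DCFR) scales positive regrets, negative regrets and the strategy sum according to three exponents $(\alpha,\beta,\gamma)$. Linear CFR is the choice $(1,1,1)$, and the recommended choice is $(1.5,0,2)$ (Brown & Sandholm, 2019).

Combining sampling with discounting forces a decision about the iterations in which a table is not touched. Anonymous (2026) compares two semantics: *replay* applies every missed factor, and the single-current-factor rule, here called *per-visit* discounting, applies only the latest. That paper makes replay cheap and shows how to keep the exact average. It proves that per-visit coefficients are distorted by at most a constant for positive regrets with $\alpha>1$, and without bound for $\alpha\le1$ and for the strategy sum. These statements concern two accumulators fed the same increments. On actual runs of linear CFR, it measures a loss by a factor of 1.5–6.5.

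One could hope to improve these results to a guarantee that the shortcut loses only a constant factor, or only some rate. We show that no such guarantee exists (Table 1).

- **The exact cost of skipped regret factors.** For $\beta=1$, a lower bound $p$ on the visit probabilities guarantees convergence of the exact average when $\gamma\le p$. For larger $\gamma$, the limit superior of the exploitability is at most $\Delta(\frac12-2^{-(\gamma+1)/(p+1)})$. When $\alpha\ge1$ and $1/p$ is an integer, a fixed game attains this value almost surely (Theorems 1 and 2).
- **A failure in Kuhn poker.** For $\alpha\ge1$ and $\gamma>0$, per-visit discounting of the strategy sum on the opponent's playthrough does not converge, whichever semantics the regrets use (Theorem 3).
- **Lower bounds from sampling noise.** Both examples follow from one lemma, which steers the unmodified solver through two prescribed phases with probability bounded below (Lemma 2).

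Table 1: Almost-sure limit superior of the exploitability. The first two rows give the supremum over games with utility range $\Delta$. The last row is Kuhn poker, with exploration $\varepsilon=0.6$ and averaging on the opponent's playthrough.

| regrets | strategy sum | linear CFR | DCFR $(1.5,0,2)$ |
|---|---|---|---|
| replay | exact | $0$ | $0$ |
| per-visit | exact | $\Delta/4$ | $0$ |
| either | per-visit | $>2.3\times10^{-3}$ | $>3.8\times10^{-3}$ |

## 2 RELATED WORK

**Discounting under sampling.** Brown & Sandholm (2019) give full-tree guarantees and, under sampling, discount all tables together at the end of each period. Our counterexamples do not concern that scheme. The closest work is Anonymous (2026, Section 5). We know of no earlier proof that a per-visit solver fails to converge.

**Regret matching and alternation.** The convergent cases of Theorem 1 adapt the weighted-regret arguments of Tammelin et al. (2015) and Brown & Sandholm (2019). Alternating updates add an error term to those arguments (Burch et al., 2019). We bound it through the movement of the strategies, following the idea that the norm of the regret vector controls that movement (Farina et al., 2023; Anagnostides et al., 2025; Nguyen et al., 2026). Stored negative regret delays the return of an action, which Anagnostides et al. (2025) use for lower bounds in potential games. Theorem 2 uses the same delay.

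**Inconsistent strategies and uneven updates.** Šustr et al. (2020) show that assembling parts of different equilibria is unsafe, and illustrate this with deliberately biased solvers in Kuhn poker. In Theorem 3 one unbiased run produces the inconsistency. Uneven update frequencies also cause failures in Monte Carlo control (Oliviers & Vinnicombe, 2026).

**Changes of measure.** Comparing a run with a run in a nearby environment is standard in bandit lower bounds (Lai & Robbins, 1985), and Fiegel et al. (2026) apply it to last iterates in games. That a small payoff perturbation induces a secondary game on the equilibrium set goes back to Mills (1956). Lemma 2 combines the two ideas.

## 3 BACKGROUND

**Games.** Games are finite, two-player and zero-sum, with perfect recall and at least two actions at each information set. Player 1's terminal utilities have range $\Delta$. We write its strategy as a realization plan $x(I,a)=\pi_1^\sigma(I)\sigma(I,a)$, where $\pi_1^\sigma(I)$ is the product of its own action probabilities before $I$. Player 2's plan is $y$, and player 1's expected utility $u(x,y)$ is bilinear. For a bilinear $B$ and profiles $w=(w_1,w_2)$ and $z=(x,y)$, put

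$$\Gamma_B(w,z)=B(w_1,y)-B(x,w_2),\qquad \operatorname{expl}(z)=\tfrac12\max_w\Gamma_u(w,z).$$

If $w$ is an equilibrium, then $\Gamma_u(w,z)\ge0$ for all $z$.

**The sampler.** We use OpenSpiel's solver as specified by Anonymous (2026, Algorithm 2), with zero initial tables and exploration $\varepsilon\in(0,1]$. Iteration $t$ consists of a playthrough for player 1 and then one for player 2. The update player $i$ samples from $\sigma'=\varepsilon\,\mathrm{Unif}+(1-\varepsilon)\sigma^t$, and the opponent from its current strategy. If $i$ visits $I$ and samples $a$, the regret increment is

$$r_t(I)=\frac{v}{\pi_i^{\sigma'}(I)\,\sigma'(I,a)}\big(\mathbf e_a-\sigma^t(I,a)\mathbf 1\big).\tag{1}$$

Here $v$ is $i$'s terminal utility, multiplied by $\sigma^t/\sigma'$ at each of $i$'s later sampled actions. At unvisited sets $r_t(I)=0$. The increment is orthogonal to $\sigma^t(I)$ and has Euclidean norm at most a constant $L$. No chance probability appears in (1).

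The conditional mean $\bar r_t(I)$ is the counterfactual regret (Lanctot et al., 2009). The decomposition behind CFR states that the gain from deviating to a pure strategy $w_i$ is $\sum_I\pi_i^w(I)\bar r_t(I,w(I))$ (Zinkevich et al., 2007). Let $z_t=(x_t,y_t)$ be the plans of $\sigma^t$. Player 1 updates against $y_t$ and player 2 against $x_{t+1}$. Hence, for each pure profile $w$,

$$\sum_i\sum_{I\in\mathcal I_i}\pi_i^w(I)\,r_t(I,w(I))=\Gamma_u(w,z_t)+u(x_{t+1}-x_t,\,y_t-w_2)+M_t(w),\tag{2}$$

where the $M_t(w)$ are bounded martingale differences.

**Discounting.** Let $\alpha\in(0,\infty]$, $\beta\in[0,\infty]$ and $\gamma\in[0,\infty)$. Split the regret table of a set into positive and negative parts, $R_t=P_t-N_t$. The strategy $\sigma^{t+1}(I)$ is proportional to $P_t$, and uniform if $P_t=0$. The update is

$$R_t=c_t^+P_{t-1}-c_t^-N_{t-1}+r_t,\qquad c_t^+=\Big(\frac{t^\alpha}{t^\alpha+1}\Big)^{\chi_t},\quad c_t^-=\Big(\frac{t^\beta}{t^\beta+1}\Big)^{\chi_t}.\tag{3}$$

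An infinite exponent means a factor of one. Under replay $\chi_t=1$. Under per-visit discounting, $\chi_t$ indicates a visit on the owner's playthrough. In both cases the strategy changes only at visits. The *exact average* is $\bar z_T^\gamma=\sum_{t\le T}t^\gamma z_t\big/\sum_{t\le T}t^\gamma$.

**Persistent error.** Events $F_T$ are *persistent* if $\liminf_T\mathbb P(F_T)>0$ and, almost surely, infinitely many of them occur. If $F_T$ is persistent and almost surely implies $F'_T$ for all large $T$, then $F'_T$ is persistent. An output has *persistent error at least $c$* if, for every $c'<c$, the events that its exploitability at time $T$ exceeds $c'$ are persistent. For $c>0$ this excludes convergence to equilibrium almost surely, in probability and in expectation.

## 4 WHAT SAMPLING DOES TO A DISCOUNTED RUN

Two effects combine in the examples. Skipped factors give each table its own weights. Noise makes early and late play differ, so that the weights matter. All proofs are in Appendix A.

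### 4.1 THE VISIT RATE MULTIPLIES THE EXPONENT

**Lemma 1** (Effective weights)**.** *Let $X_0=0$ and $X_t=d_t^{\chi_t}X_{t-1}+\xi_t$, where $\xi_t$ is bounded, $d_t\in[0,1]$ and $d_t=1-\gamma/t+O(t^{-2})$. If $\chi_t\in\{0,1\}$ and $\frac1T\sum_{t\le T}\chi_t\to p$, then*

$$X_T=\sum_{t\le T}(t/T)^{\gamma p}\,\xi_t+o(T).$$

### 4.2 NOISE STEERS THE RUN

A *tilt* selects chance nodes, no two on one path, and multiplies the probability of each outcome $o$ there by $1+h\varphi(o)$. Here $|\varphi|\le1$ and $\varphi$ has mean zero at each node. The tilted expected utility is $u+hB$ for a bilinear $B$, by which we name the tilt. Tilts are used only in the analysis.

Let $E_k=\max_w\sum_{t\le k}\Gamma_u(w,z_t)$. Call a game *regular* for the given solver if every terminal utility has absolute value at least one and there is a constant $C$ such that, on every run and for all $k\ge2$,

$$\Big|\sum_{t\le k}u(x_{t+1}-x_t,y_t)\Big|\le C\sqrt k+C\sqrt{E_k\log k}.\tag{4}$$

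This bounds the error due to alternation. We verify it for both examples.

**Lemma 2** (Two-phase steering)**.** *Let $\alpha\ge1$, with any $\beta$ and either semantics, and let the game be regular. Fix tilts $B,B'$ and numbers $\theta\in(0,1)$ and $\delta>0$, and put $\tau=\lfloor\theta T\rfloor$. In the untilted run, the events $F_T$ that all of the following hold are persistent.*

*(a) $E_T\le\delta T$.*

*(b) $\sum_{t\le\tau}\Gamma_B(w,z_t)\le\delta T$ for every equilibrium $w$.*

*(c) $\sum_{\tau<t\le T}\Gamma_{B'}(w,z_t)\le\delta T$ for every profile $w$ that satisfies $\sum_{\tau<t\le T}\Gamma_u(w,z_t)\ge0$ and equals $2w'-w''$ for some equilibria $w',w''$.*

Every equilibrium qualifies in (c). The lemma rests on a tilt of size $\lambda/\sqrt T$. For large $\lambda$ its effect on payoffs exceeds the regret bound, while its likelihood ratio has a second moment bounded independently of $T$.

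## 5 SKIPPED FACTORS ON THE REGRETS

### 5.1 AN UPPER BOUND FOR EVERY GAME

Let $p$ be a lower bound, over all sets and iterations, on the probability that $\chi_t=1$ given the run before the owner's playthrough. Replay has $p=1$, and $p=0$ is always valid. Put $\eta=\min\{\alpha,1\}/2$.

**Theorem 1** (Upper bounds)**.** *In every game and under either semantics, the following hold almost surely, with constants that may depend on the run.*

*(i) If $\gamma=0$, or if $\beta=1$ and $\gamma\le p$, then $\operatorname{expl}(\bar z_T^\gamma)=O(T^{-\eta}\sqrt{\log T})$.*

*(ii) If $\beta<1$, then $\operatorname{expl}(\bar z_T^\gamma)=O(T^{-\eta}\sqrt{\log T}+T^{\beta-1})$.*

*(iii) If $\beta=1$ and $\gamma>p$, then*

$$\limsup_T\operatorname{expl}(\bar z_T^\gamma)\le\Delta\Big(\tfrac12-2^{-(\gamma+1)/(p+1)}\Big).$$

### 5.2 A GAME THAT ATTAINS IT

The game $G(m_1,m_2)$ is rock–paper–scissors in which paper only ties with rock. A win pays $1$, a loss pays $-1$, and a fair coin decides every tie. Player 1's expected payoffs are

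| | rock | paper | scissors |
|---|---|---|---|
| rock | $0$ | $0$ | $1$ |
| paper | $0$ | $0$ | $-1$ |
| scissors | $-1$ | $1$ | $0$ |

Player 1 moves first, unobserved. Just before moving, player $i$ privately rolls a fair die with $m_i$ faces, which has no effect on payoffs. Player $i$ thus has $m_i$ information sets, each visited with probability $1/m_i$.

**Theorem 2** (Matching lower bound)**.** *Let regrets be discounted per visit with $\alpha\ge1$ and $\beta=1$. Let $m\ge1$ be an integer, $\gamma>1/m$, and $\kappa=(\gamma+1)/(1+1/m)$.*

*(i) In $G(m,m)$ the exact average has persistent error at least $1-2^{1-\kappa}$, and almost surely*

$$\limsup_T\operatorname{expl}(\bar z_T^\gamma)=1-2^{1-\kappa}.$$

*(ii) In $G(1,m)$, every output whose strategy for player 1 is within $o(1)$ of the exact average has persistent error at least $\frac12-2^{-\kappa}$.*

A long phase of rock builds up negative regret for scissors. Noise then moves play to paper. The regret table has discounted the first phase too little, so scissors stays unused while paper takes over the average.

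For linear CFR the value in (i) is $1-2^{-(m-1)/(m+1)}$. At $m=4$ it exceeds $1/3$, the exploitability of uniform play. As $m\to\infty$ it tends to $1/2=\Delta/4$, which is the bound of Theorem 1(iii) at $p=0$.

In $G(1,m)$, player 1's only set lies on every playthrough. The stochastic and optimistic averaging rules studied by Anonymous (2026) are therefore exact there up to $O(1/T)$, on either playthrough and under either semantics for the strategy sum. With any of them, per-visit linear CFR has persistent error at least $0.103$ in $G(1,2)$, a game with three information sets.

The threshold $\alpha=1$ for coefficient distortion is thus not a threshold for convergence. With $\beta<1$ the exact average converges for every $\alpha>0$. With $\beta=1$ it can fail however large $\alpha$ is.

## 6 SKIPPED FACTORS ON THE STRATEGY SUM

Theorem 1(ii) shows that the recommended DCFR tolerates skipped regret factors. We now show that it does not tolerate skipped factors on the strategy sum. To separate this effect from sampling bias, we use the unbiased rule STOCH/OPP. When the opponent's playthrough of iteration $t$ reaches a history in player $i$'s set $I$, its per-visit version performs

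$$\hat S(I,a)\leftarrow\Big(\frac{t-1}{t}\Big)^\gamma\hat S(I,a)+\frac{\pi_i^\sigma(I)\,\sigma(I,a)}{\text{sampling probability of that history}},\tag{5}$$

where $\sigma$ is $i$'s current strategy. The output normalizes each table. For player 1 the increment is bounded and has conditional mean $n(I)\,x_{t+1}(I,a)$, where $n(I)$ counts the histories in $I$ of positive chance probability. For player 2 the mean is $n(I)\,y_t(I,a)$ (Anonymous, 2026, Proposition 2).

**Theorem 3** (Kuhn poker)**.** *Let $\alpha\ge1$ and $\gamma>0$, with any $\beta$ and either semantics for the regrets. In Kuhn poker the output of (5) has persistent error at least*

$$\frac1{18}\max_{0<\theta<1}\Big(\theta^{\,1+\gamma(4-\varepsilon)/18}-\theta^{\,1+\gamma/3}\Big)>0.$$

*If the factors in (5) are replayed instead, the output's realization plans are almost surely $\bar z_T^\gamma+o(1)$.*

Player 1's optimal strategies form a segment, along which betting with the king and calling with the queen must change together. The two decisions are visited at rates $1/3$ and $(4-\varepsilon)/18$. When noise moves the run along the segment, their tables report different points of it. Taking $\theta=1/2$ gives the numbers in Table 1.

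## 7 CONCLUSION

Per-visit discounting can change what an outcome-sampling solver returns in the limit. On the regrets of linear CFR its worst-case cost is a quarter of the utility range, and on the strategy sum it breaks both standard parameter choices in Kuhn poker. Replay with the exact average restores convergence for both.

The lower bounds assume $\alpha\ge1$. The failure probabilities that we prove are very small constants, so the theorems do not estimate typical errors at practical horizons, and we ran no experiments. We do not know whether the constant in Theorem 3 is sharp.

## A PROOFS

The letter $C$ denotes deterministic constants that may change between lines. For bounded martingale differences $M_t$ and fixed $q\ge0$, Azuma's inequality and the Borel–Cantelli lemma give

$$\sum_{t\le T}t^qM_t=O\big(T^{q+1/2}\sqrt{\log T}\big)\quad\text{almost surely.}\tag{6}$$

**Lemma 3** (One regret table)**.** *Write $\rho_t=\|P_t\|$. On every run, $\rho_t\ge c_t^+\rho_{t-1}$, and the following hold.*

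*(i) $\sum_{t\le T}(\rho_t-c_t^+\rho_{t-1})=\rho_T+\sum_{t\le T}(1-c_t^+)\rho_{t-1}\le CT^{1-\eta}$.*

*(ii) $\sum_{t\le T}\|\sigma^{t+1}(I)-\sigma^t(I)\|^2=O(\log T+T^{1-2\eta})$. If all terminal utilities have absolute value at least one, the constant is deterministic and $P_t\ne0$ from the first visit on.*

*(iii) For $q\ge0$, coordinatewise,*

$$\sum_{t\le T}t^qr_t\le CT^{q+1-\eta}+\sum_{t=2}^T\big(t^qc_t^--(t-1)^q\big)N_{t-1}.$$

*For $q=0$ the last sum is non-positive.*

*Proof.* Orthogonality gives

$$\langle P_{t-1},P_t\rangle\ge\langle P_{t-1},R_t\rangle=c_t^+\rho_{t-1}^2,\tag{7}$$

so $\rho_t\ge c_t^+\rho_{t-1}$.

(i) Since $R_t\le c_t^+P_{t-1}+r_t$, orthogonality also gives $\rho_t^2\le(c_t^+)^2\rho_{t-1}^2+L^2$. Summing,

$$\rho_T^2+\sum_{t\le T}(1-c_t^+)\rho_{t-1}^2\le L^2T.$$

For $\alpha\ge1$, use $\rho_t\le L\sqrt t$ and $1-c_t^+\le1/t$. For $\alpha<1$, use Cauchy–Schwarz and $\sum_{t\le T}(1-c_t^+)\le CT^{1-\alpha}$.

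(ii) The strategy is uniform until the first time $t_0$ with $P_{t_0}\ne0$. For $t>t_0$, let $\phi_t$ be the angle between $P_{t-1}$ and $P_t$. Normalization in $\ell_1$ is Lipschitz on the non-negative unit sphere, so (7) yields

$$\|\sigma^{t+1}(I)-\sigma^t(I)\|^2\le C(1-\cos\phi_t)\le-C\log\cos\phi_t\le C\log\frac{\rho_t}{c_t^+\rho_{t-1}}.$$

The logarithms sum to at most $\log(L\sqrt T/\rho_{t_0})+\sum_{t\le T}t^{-\alpha}$, which proves the bound. At the first visit to $I$, the player's later sets on the path are also visited for the first time, by perfect recall. Thus $\sigma=\sigma'$ is uniform at $I$ and at those sets. If utilities have absolute value at least one, (1) then has an entry of at least one, so $\rho_{t_0}\ge1$.

(iii) Write $r_t=(P_t-P_{t-1})+(1-c_t^+)P_{t-1}+c_t^-N_{t-1}-N_t$, multiply by $t^q$ and sum. Since $\sum_{t\le T}t^q(P_t-P_{t-1})\le T^qP_T$, part (i) bounds the first two terms. Reindex the other two and drop $-T^qN_T$. □

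**Proof of Lemma 1.** Fix $\delta>0$. The coefficient of $\xi_t$ in $X_T$ is $\prod_{s=t+1}^Td_s^{\chi_s}$. Uniformly for $\delta T\le t\le T$, its logarithm is

$$-\gamma\sum_{s=t+1}^T\frac{\chi_s}{s}+o(1)=-\gamma p\log(T/t)+o(1),$$

by summation by parts and $\sum_{j\le s}(\chi_j-p)=o(s)$. The terms with $t<\delta T$ contribute at most $C\delta T$ to either side. Let $\delta\to0$. □

**Proof of Lemma 2.** Fix $n$ and a history $H$ of the first $n$ iterations with positive probability. Let $1\le\lambda\le\lambda'$ be constants chosen below. In this proof $C$ does not depend on $n,H,\lambda,\lambda'$, and $T$ is large in terms of them.

*The tilted law.* Put $(h_t,B_t)=(\lambda/\sqrt T,B)$ for $t\le\tau$, and $(h_t,B_t)=(\lambda'/\sqrt T,B')$ for $\tau<t\le T$. Let $\mathbb Q$ be the law of the run that begins with $H$ and uses the tilt $B_t$ of size $h_t$ in iterations $n<t\le T$. Each playthrough multiplies the likelihood ratio against $\mathbb P(\cdot\mid H)$ by a factor with conditional second moment at most $1+h_t^2$. The full ratio therefore has second moment at most $e^{2\lambda'^2}$. By Cauchy–Schwarz,

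$$\mathbb P(F_T\mid H)\ge e^{-2\lambda'^2}\,\mathbb Q(F_T)^2.\tag{8}$$

*Regret under the tilted law.* Because (1) contains no chance probability, the solver under $\mathbb Q$ performs outcome sampling in the tilted game. So for $t>n$, identity (2) holds with $u+h_tB_t$ in place of $u$ and with $\mathbb Q$-martingale differences. Sum it up to $k\in\{\tau,T\}$ and bound the terms as follows.

- The left side is at most $C\sqrt T$, by Lemma 3(iii).
- The first $n$ iterations change either side by at most $Cn\le\sqrt T$.
- The terms $u(x_{t+1}-x_t,w_2)$ telescope, and (4) bounds the sum of the terms $u(x_{t+1}-x_t,y_t)$.
- The terms $h_tB_t(x_{t+1}-x_t,y_t-w_2)$ have total size at most $C\lambda'\sqrt{\log T}\le\sqrt T$, by Lemma 3(ii) and Cauchy–Schwarz.
- By Chebyshev's inequality, with $\mathbb Q$-probability at least $1/2$, the martingale sums have size at most $C\sqrt T$ for both $k$ and all pure $w$.

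On that event, for both $k$ and, by linearity, all profiles $w$,

$$\sum_{t\le k}\big[\Gamma_u(w,z_t)+h_t\Gamma_{B_t}(w,z_t)\big]\le C\sqrt T+C\sqrt{E_k\log T}.\tag{9}$$

Maximizing over $w$ gives $E_k\le C\lambda'\sqrt T+C\sqrt{E_k\log T}$, hence $E_k\le C\lambda'\sqrt T$. This proves (a). It also shows that the right side of (9) is at most $C\sqrt T$ for large $T$, and then that $E_\tau\le C\lambda\sqrt T$.

*The two phases.* For an equilibrium $w$, the terms $\Gamma_u(w,z_t)$ are non-negative. So (9) at $k=\tau$ bounds the sum in (b) by $CT/\lambda$.

For $w=2w'-w''$ as in (c), linearity gives $\sum_{t\le\tau}\Gamma_u(w,z_t)\ge-E_\tau$. The first $\tau$ terms of (9) therefore total at least $-C\lambda\sqrt T$. The remaining $\Gamma_u$ terms have a non-negative sum by assumption. So (9) at $k=T$ bounds the sum in (c) by $CT\lambda/\lambda'$.

Choose $\lambda$ and then $\lambda'$ so that both bounds are at most $\delta T$. Then $\mathbb Q(F_T)\ge1/2$.

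*Persistence.* By (8), $\liminf_T\mathbb P(F_T\mid H)\ge c:=e^{-2\lambda'^2}/4$, and $c$ does not depend on $H$. The empty history gives $\liminf_T\mathbb P(F_T)\ge c$. The event that infinitely many $F_T$ occur has conditional probability at least $c$ given every finite history. By Lévy's zero–one law it has probability one. □

**Proof of Theorem 1.** For (i) and (ii), we first bound the last sum in Lemma 3(iii) with $q=\gamma$. If $\gamma=0$ it is non-positive.

If $\beta<1$, then $N_t\le L(t^\beta+1)$ coordinatewise, by induction. Indeed, $N_t$ does not increase without a visit, and at a visit $N_t\le\frac{t^\beta}{t^\beta+1}N_{t-1}+L$. Since $c_t^-\le1$, the sum is at most $CT^{\gamma+\beta}$.

If $\beta=1$ and $0<\gamma\le p$, then

$$t^\gamma c_t^--(t-1)^\gamma=(\gamma-\chi_t)t^{\gamma-1}+O(t^{\gamma-2}).$$

Let $\bar\chi_t\ge\gamma$ be the conditional mean of $\chi_t$. As $0\le N_{t-1}\le Lt$, the sum is at most $\sum_tt^\gamma(\bar\chi_t-\chi_t)N_{t-1}/t+O(T^\gamma)$. By (6) this is $O(T^{\gamma+1/2}\sqrt{\log T})$.

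Now multiply (2) by $t^\gamma$ and sum. The preceding bounds control the left side, and (6) controls the martingale. Realization plans are Lipschitz in the behavioral strategy, so Lemma 3(ii) gives

$$\sum_{t\le T}\|x_{t+1}-x_t\|=O\big(T^{1-\eta}\sqrt{\log T}\big),$$

which controls the alternation term. Dividing by $\sum_{t\le T}t^\gamma$ and maximizing over pure $w$ proves (i) and (ii).

For (iii), measure utilities on a scale on which they lie in $[0,1]$, and let $V$ be the value of the game. For each pure $w_1$, part (i) with exponent $p$ shows that the $t^p$-weighted mean of $u(w_1,y_t)$ is at most $V+o(1)$. Put

$$\kappa=\frac{\gamma+1}{p+1},\qquad\theta=(1-V)^{1/(p+1)},\qquad\Lambda=\kappa\,\theta^{\gamma-p}.$$

The function $\psi(s)=(\gamma+1)s^\gamma-\Lambda(p+1)s^p$ is positive exactly for $s>\theta$. Since $u(w_1,y_t)\in[0,1]$, its $t^\gamma$-weighted mean is at most

$$\Lambda V+\int_\theta^1\psi(s)\,ds+o(1)=1-(1-V)^\kappa+o(1).$$

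Likewise, the $t^\gamma$-weighted mean of $1-u(x_t,w_2)$ is at most $1-V^\kappa+o(1)$. Adding the two bounds and using convexity,

$$2\limsup_T\operatorname{expl}(\bar z_T^\gamma)\le1-V^\kappa-(1-V)^\kappa\le1-2^{1-\kappa}.$$

Restoring the scale multiplies the bound by $\Delta$. □

**Proof of Theorem 2.** For a strategy $x$, averaged over its die, let $s(x)$ be the probability of scissors, and let $g(x)$ be the probability of rock minus that of paper. Then

$$u(x,y)=g(x)s(y)-s(x)g(y).$$

The value is zero, and a best response to $x$ earns $\max\{s(x),-g(x)\}$. So $x$ is optimal exactly when $s(x)=0$ and $g(x)\ge0$. The same holds for player 2, and

$$E_k\ge\sum_{t\le k}\big(s(x_t)+s(y_t)\big).\tag{10}$$

*Step 1: the game is regular.* Summation by parts gives

$$\sum_{t\le k}u(x_{t+1}-x_t,y_t)=\sum_{t\le k}s(y_t)\big(g(x_{t+1})-g(x_t)\big)+\sum_{t=2}^ks(x_t)\big(g(y_t)-g(y_{t-1})\big)+O(1).$$

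By Cauchy–Schwarz, $s^2\le s$, (10) and Lemma 3(ii), this has size at most $C+C\sqrt{E_k\log k}$.

*Step 2: the first phase is rock.* For targets $a_1,a_2\in\{\text{rock},\text{paper}\}$, define a tilt of the coins. After actions $b_1,b_2\in\{\text{rock},\text{paper}\}$, the coin gives player 1 expected payoff $h(\mathbb 1[b_1=a_1]-\mathbb 1[b_2=a_2])$. If $w$ always plays the targets, then for this tilt $\Gamma(w,z)$ is the sum of the two players' probabilities of their non-target action among rock and paper.

Let $B$ have targets (rock, rock). Let $B'$ have targets (paper, paper) in part (i) and (paper, rock) in part (ii). Put $q=1/m$, fix $\theta<1$ with $2\theta^{q+1}>1$, and apply Lemma 2. From now on we work on $F_T$ in the untilted run. All $o(\cdot)$ estimates hold almost surely, and constants in $O(\cdot)$ do not depend on $\delta$. By (a), (10) and (b),

$$\sum_{t\le T}\big(s(x_t)+s(y_t)\big)\le\delta T,\qquad\sum_{t\le\tau}\big(2-g(x_t)-g(y_t)\big)\le3\delta T.\tag{11}$$

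*Step 3: scissors is unused in the second phase.* Let $I$ be a set of player 2. Rewrite (3) as

$$R_t=c_t^-R_{t-1}+r_t+(c_t^+-c_t^-)P_{t-1}.$$

The last term is $O(t^{-1/2})$, and the visit frequency tends to $q$. Lemma 1 and (6) give

$$R_k(I,\text{scissors})=\sum_{t\le k}(t/k)^q\,\bar r_t(I,\text{scissors})+o(k).$$

The payoff formula gives $\bar r_t(I,\text{scissors})=-q\,g(x_{t+1})+O\big(s(x_{t+1})+s(y_t)\big)$. Use (11), and $g\ge-1$ after time $\tau$. Uniformly for $\tau\le k\le T$,

$$R_k(I,\text{scissors})\le-\frac{q\,(2\tau^{q+1}-k^{q+1})}{(q+1)k^q}+O(\delta T)+o(T)\le-\frac{q\,(2\theta^{q+1}-1)}{q+1}\,T+O(\delta T)+o(T).$$

This is negative for small $\delta$ and large $T$. Almost surely $I$ has been visited by time $\tau$ when $T$ is large, so $P_k\ne0$ by Lemma 3(ii). Hence $s(y_t)=0$ for $\tau<t\le T$. In part (i) the same argument, with $y_t$ in place of $x_{t+1}$, gives $s(x_t)=0$.

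*Step 4: the second phase is paper.* Let $w$ play the targets of $B'$ and let $w''$ be (rock, rock). Both $w''$ and $w'=(w+w'')/2$ are equilibria. For $\tau<t\le T$, Step 3 gives $\Gamma_u(w,z_t)=-s(y_t)-s(x_t)=0$ in part (i), and $\Gamma_u(w,z_t)=s(x_t)-s(y_t)\ge0$ in part (ii).

So (c) applies, and player 1's probabilities of rock after time $\tau$ sum to at most $\delta T$. Together with (11), this gives

$$-g(\bar x_T^\gamma)=1-2\theta^{\gamma+1}+O(\delta)+o(1).$$

In part (i) the same holds for $\bar y_T^\gamma$. Taking $\theta$ close to $2^{-1/(q+1)}$, and then $\delta$ small, brings the right side arbitrarily close to $1-2^{1-\kappa}$. Exploitability is the mean of the two best-response payoffs, both of which are non-negative, so both lower bounds follow. Theorem 1(iii) with $p=1/m$ and $\Delta=2$ gives the equality in (i). □

**Proof of Theorem 3.** In Kuhn poker each player antes one chip and receives one of three cards J, Q, K, and a single bet of one chip is allowed. We use the solution of Kuhn (1950).

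- Player 2 has a unique optimal strategy $y^*$. With K it bets and calls. With Q it checks, and calls with probability $1/3$. With J it bets with probability $1/3$, and folds.
- Player 1's optimal plans are $x^\nu=(1-\nu)x^0+\nu x^1$ for $\nu\in[0,1]$. The plan $x^\nu$ bets K with probability $\nu$, bets J with probability $\nu/3$, and checks Q. Facing a bet, it calls with K, folds J, and calls with Q with probability $(1+\nu)/3$.

*Step 1: the game is regular.* We have

$$\sum_{t\le k}u(x_{t+1}-x_t,y_t)=-\sum_{t\le k}u(x_{t+1},y_{t+1}-y_t)+O(1).$$

It therefore suffices to show that the strategy at each set of player 2 moves a total distance of at most $C\sqrt k$. Fix such a set and a visit $t$ other than the first. Write

$$Q_t=c_t^+P_{t-1},\qquad G_t=\rho_t-\|Q_t\|\ge0,\qquad\mu_t=\min_a\sigma^t(a).$$

We claim that

$$G_t\ge\tfrac1{12}\min\{\mu_t,\,1/\|Q_t\|\}.\tag{12}$$

Assume $\mu_t>0$, since otherwise there is nothing to prove. Then $R_t=Q_t+r_t$. Player 2 acts once and utilities have absolute value at least one. So by (1) we can name the two actions $a,b$ such that $r_t(a)=\xi\sigma^t(b)$ and $r_t(b)=-\xi\sigma^t(a)$ with $\xi\ge1$. By orthogonality,

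$$\rho_t^2-\|Q_t\|^2=\|r_t\|^2-\big(|r_t(b)|-Q_t(b)\big)_+^2\ge r_t(a)^2+|r_t(b)|\min\{|r_t(b)|,Q_t(b)\}.$$

One of $r_t(a)$ and $|r_t(b)|$ is at least $1/2$, and $Q_t(b)\ge\mu_t\|Q_t\|$. The right side is therefore at least $\frac14\min\{1,\mu_t\|Q_t\|\}$. If $\rho_t\le2\|Q_t\|$, dividing by $\rho_t+\|Q_t\|\le3\|Q_t\|$ gives (12). Otherwise $G_t\ge\rho_t/2\ge r_t(a)/2\ge\mu_t/2$. This proves the claim.

Let $\ell_t=|\sigma^{t+1}(a)-\sigma^t(a)|$, and let $t'$ be the next visit, so that $\sigma^{t'}=\sigma^{t+1}$. Either $\ell_t=|\mu_t-\mu_{t'}|$ or $\ell_t=1-\mu_t-\mu_{t'}$. In both cases $\ell_t(1-\ell_t)\le\mu_t+\mu_{t'}$. Also $\ell_t\le C\|P_t-Q_t\|/\rho_t\le C/\rho_t$. Since $\|Q_t\|$ and $\|Q_{t'}\|$ are at most $\rho_t$, (12) yields

$$\ell_t\le\ell_t^2+\min\{\mu_t+\mu_{t'},\,C/\rho_t\}\le\ell_t^2+C(G_t+G_{t'}).$$

Sum over the visits up to time $k$, bounding the first and last moves by one. Lemma 3(i) and (ii) give a total of at most $C\sqrt k$.

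*Step 2: the run moves from $x^0$ to $x^1$.* Let $B'$ be the tilt under which the deal (K, Q) has probability $(1+h)/6$ and the deal (K, J) has probability $(1-h)/6$. Let $B=-B'$ be its reverse. Under $(x^\nu,y^*)$, player 1 earns $1+\nu/3$ on the first deal and $1+(1-\nu)/3$ on the second. Hence

$$B'(x^1-x^0,y^*)=\tfrac19.$$

Fix $\theta\in(0,1)$ and apply Lemma 2, with the conventions on $o(\cdot)$ and $O(\cdot)$ from the previous proof. Let $x_t^*=x^0$ for $t\le\tau$ and $x_t^*=x^1$ afterwards. Put $D_k=\sum_{t\le k}(x_t-x_t^*)$, and let $\zeta_k$ be its coordinate for betting K. Then $\zeta_k$ is non-decreasing up to time $\tau$ and non-increasing afterwards.

By Theorem 1(i) with exponent zero, and compactness, the uniform averages approach the optimal sets almost surely. So, uniformly for $k\le T$,

$$\sum_{t\le k}y_t=ky^*+o(T),\qquad D_k=\zeta_k(x^1-x^0)+o(T).$$

On $F_T$, condition (b) with $w=(x^0,y^*)$ reads $\zeta_\tau/9\le\delta T+o(T)$. Condition (c) with $w=(x^1,y^*)$ reads $(\zeta_\tau-\zeta_T)/9\le\delta T+o(T)$. By monotonicity, $D_k=O(\delta T)+o(T)$ for every $k\le T$. Summation by parts then gives, for each fixed $q\ge0$,

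$$\frac{q+1}{T}\sum_{t\le T}(t/T)^qx_t=x^{\nu(q)}+O(\delta)+o(1),\qquad\nu(q)=1-\theta^{1+q}.\tag{13}$$

*Step 3: the tables disagree.* On player 2's playthrough, each first decision of player 1 is visited with probability $1/3$. The set $I^*$ at which player 1 holds Q and faces a bet is visited with conditional probability

$$\frac13\,x_{t+1}(\mathrm Q,\text{check})\Big[\frac\varepsilon2+(1-\varepsilon)\,\frac{y_t(\mathrm J,\text{bet})+y_t(\mathrm K,\text{bet})}2\Big].$$

The numbers $x_{t+1}(\mathrm Q,\text{check})$ are at most one and their mean tends to one. The mean of the bracket tends to $\varepsilon/2+2(1-\varepsilon)/3$. By (6), the visit frequency of $I^*$ tends to $p^*=(4-\varepsilon)/18<1/3$.

At each of these four sets, with visit frequency $p_I$, Lemma 1 and (6) give

$$\hat S_T(I,a)=n(I)\sum_{t\le T}(t/T)^{\gamma p_I}\,x_t(I,a)+o(T).\tag{14}$$

Replacing $x_{t+1}$ by $x_t$ here costs $O(1)$. Each of the four sets has own reach one under every $x^\nu$, so normalization is stable. By (13), the output agrees up to $O(\delta)+o(1)$ with $x^{\nu_1}$ at the first decisions and with $x^{\nu_2}$ at $I^*$, where $\nu_1=\nu(\gamma/3)>\nu_2=\nu(\gamma p^*)$.

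*Step 4: the disagreement is exploitable.* Let player 2 follow $y^*$, except that it always bets J after a check. This uses only actions in the support of $y^*$, so against $x^{\nu_1}$ it yields the value of the game.

Against this strategy, player 1 always faces a bet after checking Q. Calling then earns $0$ on average and folding earns $-1$. Player 1 holds Q with probability $1/3$, so lowering the calling probability by $(\nu_1-\nu_2)/3$ costs $(\nu_1-\nu_2)/9$. At the two remaining sets $x^{\nu_1}$ takes the dominant action, so the output cannot do better there.

Player 1's best response to the other half of the output earns at least the value. On $F_T$ the exploitability is therefore at least

$$\frac{\nu_1-\nu_2}{18}-O(\delta)-o(1)=\frac{\theta^{1+\gamma p^*}-\theta^{1+\gamma/3}}{18}-O(\delta)-o(1).$$

Choosing the maximizing $\theta$ and letting $\delta$ be small proves the lower bound.

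*Replay.* If the factors in (5) are replayed, (14) holds at every set with $p_I=1$. The normalized tables $\hat\sigma$ then satisfy

$$\hat\sigma(I,a)\sum_b\bar x_T^\gamma(I,b)=\bar x_T^\gamma(I,a)+o(1).$$

Induction on the player's own depth shows that their realization plan is $\bar x_T^\gamma+o(1)$. The argument for player 2 is identical. □
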